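# Trading States for Response Time in Markovian Service Rate Scheduling of Multiresource Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A Markovian Service Rate (MSR) policy schedules multiresource jobs by running a finite Markov chain, which may react to arrivals and service clocks but never reads the queue. Chen, Grosof, and Berg showed that these policies are throughput-optimal, and that a preemptive one is within an unspecified constant factor of MaxWeight in heavy traffic. We study how performance depends on the number of states $N$, for $K$ fixed job types with Poisson arrivals, exponential service requirements, and load $1-\epsilon$.

With free preemption, we reduce the constant factor to $1+\eta$ for any $\eta>0$, using a number of states that does not depend on the load. In every instance, this holds against MaxWeight with weights matched to the holding costs. Under complete resource pooling, it holds against every policy that does not know job sizes. In the pooled case, $O(\log^{K-1}(1/\eta))$ states suffice. This many are necessary if every type loads the bottleneck and one type is strictly cheapest to hold.

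Without preemption, or with setup times, we construct policies with mean queue length $O(1/\epsilon+1/(N\epsilon^2))$ for all $N$ above a constant. We prove a matching lower bound when the arrival rates are *fragmented*: every type loads a bottleneck, and the load cannot be carried without schedule changes that waste capacity. In that case, order $1/\epsilon$ states are necessary and sufficient for constant competitiveness.

## 1 Introduction

A data center server runs many jobs at once, each holding some cores, memory, and other resources. The scheduler must keep choosing a set of jobs that fits. MaxWeight does this well, but it repeatedly solves a packing problem and it preempts freely.

Chen, Grosof, and Berg [1] proposed MSR policies as a simpler alternative. The packing is done offline, and a finite *modulating process* moves among the resulting schedules. They proved throughput-optimality with free preemption (pMSR), without preemption (nMSR), and with setup times (sMSR). They also bounded the mean queue length of any given policy, and showed that their pMSR policy is constant-competitive with MaxWeight in heavy traffic. They left the constant undetermined and gave no competitive guarantee for nMSR or sMSR policies.

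### 1.1 The Problem: Variability the Policy Does Not Correct

The policies built in [1] suffer from two kinds of variability.

First, their pMSR policy moves only on timers. Each job type therefore absorbs all of its own arrival and service noise, even when a different mix of efficient schedules could have cancelled that noise.

Second, when switching wastes capacity, a policy at load $1-\epsilon$ must hold each schedule for a time of order $1/\epsilon$. If this time is exponentially distributed, the net input has variance of order $1/\epsilon$ per unit time. The queue then has order $1/\epsilon^2$.

### 1.2 Our Goal: The Best Use of $N$ States

Stability needs only $K$ working states. We ask what additional states can buy. An answer requires better policies. It also requires lower bounds that hold for all $N$-state policies, including those whose rates are tuned to the load.

### 1.3 Our Solution: Tracking and Timing

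Our pMSR policies use their states to track the part of the net input that scheduling can undo for free. Our nMSR and sMSR policies use their states to keep time accurately. The contributions are as follows.

- Section 5 shows that if an MSR policy keeps a queue short, then some function of its state follows that queue's net input closely. This lemma drives both of our lower bounds on the number of states.
- Section 6 lowers the competitive constant of [1] to $1+\eta$, in the two senses listed in Table 1. Under resource pooling and a nondegeneracy condition, it also finds the optimal order of the number of states.
- Section 7 gives constant-competitive nMSR and sMSR policies for every instance. At fragmented arrival rates, it finds the optimal order of the mean queue length jointly in $N$ and $\epsilon$.

**Table 1.** Guarantees for MSR policies. Ratios are heavy-traffic limits, and constants depend on the instance.

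| Setting | Guarantee in [1] | Our upper bound | Our lower bound |
|---|---|---|---|
| pMSR, any instance | Constant ratio to MaxWeight | Ratio $1+\eta$ to cost-matched MaxWeight | — |
| pMSR, resource pooling | Constant ratio to MaxWeight | Ratio $1+e^{-\Omega(N^{1/(K-1)})}$ to optimal | Ratio $1+e^{-O(N^{1/(K-1)})}$, if nondegenerate |
| nMSR and sMSR | Stability, bounds for a given policy | Cost $O(1/\epsilon+1/(N\epsilon^2))$ | Same order, if fragmented |

## 2 Prior Work

**MSR Policies.** The closest work is [1], whose model and heavy-traffic scaling we adopt. Its analysis uses the relative completions technique of [2], and our Lemma 5 is a version of that technique. Yao, Kowalik, and Grosof [3] extend the throughput-optimality of nMSR policies to continuous resource demands.

**Heavy-Traffic Scheduling.** Stolyar [4] and Eryilmaz and Srikant [5] analyze MaxWeight under complete resource pooling. Hurtado-Lange and Maguluri [6] remove the pooling assumption, and Lemma 8 adapts their discrete-time calculation to our model. Cheaper variants of MaxWeight can match its heavy-traffic behavior [7].

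Under pooling, it is a classical idea to store the workload in the cheapest class and keep small safety stocks elsewhere [8, 9]. We use this idea too. Xie, Scully, Righter, and Grosof [10] obtain heavy-traffic optimality with known job sizes, under pooling, boundedness, and independence assumptions. All of these policies observe the queue, while ours do not. Steering a real system with virtual queues is also an established idea, as in shadow routing [11].

**Scheduling Without Free Preemption.** Randomized-Timers [12] and Quickswap [13] avoid preemption by using queue information. Queue-aware policies for switching overhead are analyzed in [14, 15]. Amortizing switchover times over long, regular cycles is standard in polling systems, and our construction in Section 7.1 is of this kind. The main new content of Section 7 is that no MSR policy with as many states does better in order at fragmented rates.

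**Memory Lower Bounds.** Gamarnik, Tsitsiklis, and Zubeldia [16] relate memory to delay in load balancing. Aldous and Shepp [17] show that the Erlang law is the least variable phase-type law of a given order, which suggests our $1/N$ dependence. Their theorem does not give our bound: an MSR policy can react to events and correct earlier timing errors, and high variance alone need not produce a long queue. Our counting steps resemble pumping arguments for finite automata.

## 3 Model

### 3.1 Multiresource Jobs and Arrivals

There are $K$ job types. Type-$i$ jobs arrive as a Poisson process of rate $\lambda_i$. Their service requirements are exponential with rate $\mu_i$ and are unknown to the scheduler.

A *schedule* $\mathbf u\in\mathbb Z_+^K$ reserves $u_i$ *slots* for type $i$. The set $\mathcal S$ of schedules that fit in the server is finite, is closed downward, and contains every unit vector $\mathbf e_i$. Write
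$$\mathbf z(\mathbf u)=(\mu_iu_i)_{i\le K},\qquad \mathcal Z=\operatorname{Conv}\mathbf z(\mathcal S),\qquad \beta=\max_{\mathbf u\in\mathcal S}|\mathbf u|_1 .$$

Fix a strictly positive vector $\tilde{\boldsymbol\lambda}$ on the boundary of $\mathcal Z$, and let $\boldsymbol\lambda=(1-\epsilon)\tilde{\boldsymbol\lambda}$ with $0<\epsilon\le1/2$. A *normal* is a vector $\boldsymbol\nu$ such that $\boldsymbol\nu\cdot\tilde{\boldsymbol\lambda}=1$ and $\boldsymbol\nu\cdot\mathbf z\le1$ on $\mathcal Z$. Normals exist, and they are nonnegative because $\mathcal Z$ is closed downward.

Let $F$ be the face of $\mathcal Z$ containing $\tilde{\boldsymbol\lambda}$ in its relative interior. Let $\mathcal T$ be the linear subspace parallel to $F$, and let $r=\dim\mathcal T\le K-1$. *Complete resource pooling* (CRP) means $r=K-1$. The normal is then unique.

### 3.2 Scheduling Policies

Slots are filled with waiting jobs whenever possible. Every type-$i$ slot has a clock of rate $\mu_i$, whose rings are *potential completions*. If the slot holds a job when its clock rings, that job departs.

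**Definition 1.** An *$N$-state MSR policy* has an irreducible modulating process $m(t)$ on at most $N$ states, each labeled with a schedule. Its events are arrivals, potential completions, and exponential timers with state-dependent rates. After an event, the next state is drawn from a distribution that depends only on the current state and the kind of event, including its job type. The process is never told a queue length, or whether a slot was occupied. Its parameters may depend on $\epsilon$ in any way.

This spells out Definition 1 of [1], which permits transitions at arrivals and completions. Such transitions make $m$ statistically dependent on the queue, but $m$ remains a Markov chain by itself. Our pMSR policies use this freedom, whereas the pMSR policies constructed in [1] use only timers.

### 3.3 Preemption

Slots may be added at any transition, subject to capacity. The three models differ in how slots are released.

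- A **pMSR** policy may release any slots at any transition.
- An **nMSR** policy may release one type-$i$ slot at a potential type-$i$ completion, and releases no slots otherwise.
- An **sMSR** policy releases a slot by first putting it into *setup*. The slot stops serving but holds its resources until a timer of rate $\gamma$ rings. The state records the slots in setup, and its schedule counts only the active slots. Active and setup slots together must form an element of $\mathcal S$.

### 3.4 Queueing Dynamics

Let $\mathbf Q(t)$ count the jobs in the system. Let $\mathbf X(t)$ be the arrivals minus the potential completions during $[0,t]$. Then
$$\mathbf Q(t)=\mathbf Q(0)+\mathbf X(t)+\mathbf U(t),\tag{1}$$
where $\mathbf U$ counts potential completions in empty slots. A potential type-$i$ completion is a real one whenever $Q_i\ge\beta$. Given $m(0)$, the future of $(m,\mathbf X)$ is independent of $\mathbf Q(0)$.

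In steady state, $\mathbb E[U_i(t)]=d_it$, where $d_i=\mathbb E[z_i(\mathbf u)]-\lambda_i\ge0$. Hence every normal satisfies
$$\boldsymbol\nu\cdot\mathbf d+\mathbb E[1-\boldsymbol\nu\cdot\mathbf z(\mathbf u)]=\epsilon,\tag{2}$$
and both terms on the left are nonnegative.

### 3.5 Performance Metrics

Fix holding costs $c_i>0$. The cost of a policy is $V=\sum_ic_i\mathbb E[Q_i]$ in steady state, and $V=\infty$ if no steady state exists. By Little's Law, $c_i=1$ corresponds to mean response time. The choice $c_i=\tilde\lambda_i$ gives the arrival-weighted queue length of [1], up to scale.

Let $V_N^{\rm p}$, $V_N^{\rm n}$, and $V_N^{\rm s}$ be the infimal costs of $N$-state pMSR, nMSR, and sMSR policies. Let $V^{\rm OPT}$ be the infimum over all nonanticipating policies, which may observe the queue and preempt for free.

*Cost-matched MaxWeight* chooses a schedule maximizing $\sum_iw_i\mu_iu_iQ_i$, where $w_i=c_i/\tilde\lambda_i$. Its cost is $V^{\rm MW}$. For $c_i=\tilde\lambda_i/\mu_i$, this is the MaxWeight rule of [1]. When the $\mu_i$ are equal, that choice gives both the rule and the metric of [1].

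Unless stated otherwise, positive constants $C$ and $a$ depend only on the instance $(\mathcal S,\boldsymbol\mu,\gamma,\tilde{\boldsymbol\lambda},\mathbf c)$. They never depend on $N$ or $\epsilon$, and they may change between uses.

## 4 Overview of Results

**Preemptive Results.** Our first theorem needs no pooling assumption.

**Theorem 1.** *For every instance and every $\eta>0$, there is an $N$, independent of $\epsilon$, such that*
$$\limsup_{\epsilon\to0}\ V_N^{\rm p}/V^{\rm MW}\le1+\eta .$$

Under CRP we can compare with the optimal policy. Define
$$\kappa=\Big(\min_{i:\nu_i>0}\frac{c_i}{\nu_i}\Big)\sum_j\nu_j^2\tilde\lambda_j .$$
Call the instance *nondegenerate* if all $\nu_i>0$ and exactly one type attains this minimum.

**Theorem 2.** *Assume CRP and $K\ge2$.*

*(a) We have $V^{\rm OPT}\ge\kappa/\epsilon-\kappa$. For all $N\ge N_0$ and $\epsilon\le\epsilon_0$, where $N_0,\epsilon_0$ depend only on the instance,*
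$$V_N^{\rm p}\le\frac{\kappa+C\exp(-aN^{1/(K-1)})}{\epsilon}+C\log\frac1\epsilon .$$

*(b) If the instance is nondegenerate, then for all $N\ge1$ and $\epsilon\le1/2$,*
$$V_N^{\rm p}\ge\frac{\kappa+\exp(-CN^{1/(K-1)})}{\epsilon}-C .$$

Thus $\epsilon V^{\rm OPT}\to\kappa$. In a nondegenerate instance, the least number of states that achieves heavy-traffic ratio $1+\eta$ is $\Theta(\log^{K-1}(1/\eta))$ as $\eta\to0$.

**Results Without Free Preemption.** Suppose $\boldsymbol\nu$ is a strictly positive normal. Call a schedule *efficient* if $\boldsymbol\nu\cdot\mathbf z(\mathbf u)=1$. Efficient schedules are maximal in $\mathcal S$.

In the non-preemptive model, there is a *free move* from an efficient $\mathbf u$ to a different efficient $\mathbf u'$ if $\mathbf u'\ge\mathbf u-\mathbf e_i$ for some $i$. In the setup model there are no free moves. A *cluster* is a strongly connected component of the directed graph of free moves.

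**Definition 2.** The vector $\tilde{\boldsymbol\lambda}$ is *fragmented* if it has a strictly positive normal for which no cluster $\mathcal C$ has $\tilde{\boldsymbol\lambda}\in\operatorname{Conv}\mathbf z(\mathcal C)$.

**Theorem 3.** *Let $V_N$ denote either $V_N^{\rm n}$ or $V_N^{\rm s}$, with clusters defined in the corresponding model. Let $\epsilon\le1/2$.*

*(a) In every instance, for all $N\ge K(\beta+1)$,*
$$V_N\le C\Big(\frac1\epsilon+\frac1{N\epsilon^2}\Big).$$

*(b) If $\tilde{\boldsymbol\lambda}$ is fragmented, then for all $N\ge1$,*
$$V_N\ge a\Big(\frac1\epsilon+\frac1{N\epsilon^2}\Big).$$

*(c) If $\tilde{\boldsymbol\lambda}$ has a strictly positive normal and lies in the relative interior of $\operatorname{Conv}\mathbf z(\mathcal C)$ for some cluster $\mathcal C$, then $V_N\le C/\epsilon$ for all $N\ge|\mathcal S|$.*

Every policy costs $\Omega(1/\epsilon)$ by Lemma 4. So part (a), with $N$ of order $1/\epsilon$, is constant-competitive with the best preemptive policy. The nMSR and sMSR policies of [1] have a number of states that does not grow with load. At fragmented rates, part (b) shows that they cost $\Omega(1/\epsilon^2)$, whatever switching rate is used.

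With setup times, parts (b) and (c) together cover every $\tilde{\boldsymbol\lambda}$ that has a strictly positive normal. Without preemption, they cover every such point outside a finite union of polytopes of dimension at most $K-2$.

**The Example System.** The running example of [1] has $\boldsymbol\mu=(1,1,1)$ and $\tilde{\boldsymbol\lambda}=(\tfrac12,2,1)$. For the normal $(8,7,18)/36$, the only efficient schedules are $(1,4,0)$ and $(0,0,2)$. Neither has a free move to the other, so the example is fragmented in both models.

Here $\mathcal T$ is spanned by $(1,4,-2)$. With $\mathbf c=\tilde{\boldsymbol\lambda}$, the construction of Section 6.2 brings $\epsilon V$ arbitrarily close to $37/21\approx1.76$. The pMSR policy of [1] gives each type load $1-\epsilon$, and the bounds of [1] show that its limit is at least $3.5$.

## 5 Queue Length Bounds for MSR Policies

The *drift* of a function is the generator applied to it. We use the standard fact that the steady-state mean drift is zero whenever the rate-weighted absolute jumps are integrable.

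### 5.1 A Bound for All Policies

We begin with the usual pooled lower bound.

**Lemma 4.** *For every normal $\boldsymbol\nu$ and every policy,*
$$\mathbb E[\boldsymbol\nu\cdot\mathbf Q]\ge\frac{1-\epsilon}{\epsilon}\sum_j\nu_j^2\tilde\lambda_j .$$
*In particular $V\ge a/\epsilon$, and under CRP, $V\ge\kappa/\epsilon-\kappa$.*

*Proof.* We may assume the mean is finite. The drift of $W=\boldsymbol\nu\cdot\mathbf Q$ is always at least $-\epsilon$. Type-$j$ arrivals and departures each have mean rate $\lambda_j$. Setting the mean drift of $W^2$ to zero gives $0\ge-2\epsilon\,\mathbb E[W]+2\sum_j\nu_j^2\lambda_j$. Finally, $V\ge(\min_{i:\nu_i>0}c_i/\nu_i)\,\mathbb E[W]$. ∎

### 5.2 An Upper Bound from Relative Completions

**Lemma 5.** *Let $y$ be an irreducible finite Markov chain. Let $X$ have jumps $\pm1$, with the joint jump rates of $(y,X)$ depending only on $y$. Suppose that $Q_i$ increases exactly when $X$ does, and that $Q_i$ decreases whenever $X$ does while $Q_i\ge\beta$.*

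*Let $h$ satisfy $|h|\le M$, and suppose $X-h(y)$ has drift $-d<0$ in every state. Let $\sigma^2$ be the stationary mean of the rate-weighted sum of squared jumps of $X-h(y)$. Then the long-run average of $\mathbb E[Q_i(t)]$ is at most*
$$\frac{\sigma^2}{2d}+2M+\beta .$$

*Proof.* Let $R$ be $X$ reflected at zero, started from $Q_i(0)$. Induction on jumps gives $Q_i\le R+\beta$.

Put $W=R-h(y)-M$. When reflection acts, it changes the post-jump value of $W$ from $-1-h(y')-M$ to $-h(y')-M\le0$. So reflection never increases $W^2$. Writing $\sigma^2(y)$ for the sum of squared jumps in state $y$, the drift of $W^2$ is at most
$$-2dW+\sigma^2(y)\le-2d(R-2M)+\sigma^2(y).$$
Integrate over $[0,t]$, use $W^2\ge0$, divide by $t$, and let $t\to\infty$. ∎

When the lemma applies to every type, the time-averaged laws of the system are tight. A stationary distribution then exists, and every stationary distribution obeys the bound.

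### 5.3 Short Queues Force Accurate Tracking

Relative completions are hard to use for lower bounds, because their range can be arbitrarily large when the policy depends on $\epsilon$. We instead build a potential from the conditional law of the queue.

Let $\psi_H$ be the Huber function. It equals $x^2/2$ for $|x|\le H$ and $H|x|-H^2/2$ otherwise.

**Lemma 6.** *Consider an MSR policy in steady state with $\mathbb E[Q_i]<\infty$, and let $H>0$. There is a function $g_i\ge0$ on the modulating states such that*
$$\Pr\{g_i(m)>H/2\}\le2\,\mathbb E[Q_i]/H\tag{3}$$
*and, for every $t>0$, the residual $J_i(t)=X_i(t)-g_i(m(t))+g_i(m(0))$ satisfies*
$$\mathbb E\big[\psi_H(J_i(t))\,\mathbf 1\{g_i(m(0))\le H\}\big]\le8Hd_it.\tag{4}$$

*Proof.* Drop the subscript $i$. Let $\varphi=\psi_{4H}$, so that $\varphi'(x)$ is $x$ clipped to $[-4H,4H]$. For each state $s$, the map
$$x\mapsto\mathbb E[\varphi'(Q-x)\mid m=s]$$
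is continuous and nonincreasing. It is nonnegative at $0$ and tends to $-4H$. Let $g(s)$ be its least nonnegative root.

Let $q_s=\mathbb E[Q\mid m=s]$. We have $\varphi'(x)\le x$ for $x\ge-4H$. So if $q_s\le4H$, the map is nonpositive at $q_s$, and hence $g(s)\le q_s$. Markov's inequality for $q_m$ now gives (3).

Let $Y(t)=Q(t)-g(m(t))$, and write $Y=Y(0)$ and $J=J(t)$. By (1), $Y(t)=Y+J+U(t)$. Since $\varphi$ is $4H$-Lipschitz and $Y(t)$ has the same law as $Y$,
$$\mathbb E[\varphi(Y+J)-\varphi(Y)]\le4H\,\mathbb E[U(t)]=4Hdt .$$
Given $m(0)$, the variables $Y$ and $J$ are independent, and $\varphi'(Y)$ has mean zero. Thus $\mathbb E[\varphi'(Y)J]=0$, and
$$\mathbb E\big[\varphi(Y+J)-\varphi(Y)-\varphi'(Y)J\big]\le4Hdt.\tag{5}$$

The integrand in (5) is nonnegative by convexity. If $|Y|\le2H$, then $\varphi''=1$ on $(Y-H,Y+H)$, so the integrand is at least $\psi_H(J)$.

Finally, condition on a state $s$ with $g(s)\le H$. Then $Y\ge-H$, so
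$$0=\mathbb E[\varphi'(Y)\mid s]\ge2H\Pr\{Y>2H\mid s\}-H .$$
Hence $|Y|\le2H$ with conditional probability at least $1/2$. Conditional independence and (5) give (4). ∎

## 6 Choosing a pMSR Policy

### 6.1 Tracking Policies

Choose an integer $r\times K$ matrix $A$ whose restriction to $\mathcal T$ is a bijection onto $\mathbb R^r$. Let $B:\mathbb R^r\to\mathcal T$ be the inverse of that restriction, and let $P=I-BA$. This splits the net input as $\mathbf X=P\mathbf X+BA\mathbf X$. The second part lies in $\mathcal T$, so a policy can cancel it without leaving the face $F$.

Also choose a strictly positive $\boldsymbol\delta$ with $\boldsymbol\delta-\tilde{\boldsymbol\lambda}\in\mathcal T$. Type $i$ will receive spare service rate $\epsilon\delta_i$. Let $A_{\max}$ be the larger of $1$ and the largest absolute entry of $A$.

**Lemma 7.** *There are constants $\alpha,\epsilon_0,C>0$, depending only on the instance, on $A$, and on an upper bound for $|\boldsymbol\delta|$, with the following property. For every integer $L\ge1$ and every $\epsilon\le\epsilon_0$, some pMSR policy with at most $K(2L+2A_{\max}+1)^r$ states satisfies*
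$$\mathbb E[Q_i]\le\frac{\sigma_i^2}{2\epsilon\delta_i}+CL\qquad\text{for all }i,$$
*where*
$$\sigma_i^2\le\sum_jP_{ij}^2(2\lambda_j+\epsilon\delta_j)+\epsilon\sum_kB_{ik}^2|(A\boldsymbol\delta)_k|+CL^2e^{-\alpha L}.\tag{6}$$

*Proof.* **Construction.** The policy keeps a position $\mathbf y\in\mathbb Z^r$ with $|\mathbf y|_\infty\le L+A_{\max}$. Positions with $|\mathbf y|_\infty\le L$ are *tracking* positions, and the others are *reset* positions.

Let $\mathbf x(\mathbf y)$ be the coordinatewise sign of $\mathbf y$ at tracking positions, and $\mathbf y/|\mathbf y|_\infty$ at reset positions. The target service rate is
$$\boldsymbol\zeta(\mathbf y)=\boldsymbol\lambda+\epsilon\boldsymbol\delta+\theta B\mathbf x(\mathbf y)=\tilde{\boldsymbol\lambda}+\epsilon(\boldsymbol\delta-\tilde{\boldsymbol\lambda})+\theta B\mathbf x(\mathbf y).$$
Since $\tilde{\boldsymbol\lambda}$ is in the relative interior of $F$, we can fix $\theta,\epsilon_0>0$ so small that $\boldsymbol\zeta(\mathbf y)\in F$ always. The position moves as follows.

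- At a tracking position, each jump $\boldsymbol\xi$ of $\mathbf X$ moves $\mathbf y$ by $A\boldsymbol\xi$. In addition, a timer of rate $\epsilon|(A\boldsymbol\delta)_k|$ moves $y_k$ by the sign of $(A\boldsymbol\delta)_k$.
- At a reset position, jumps of $\mathbf X$ are ignored. A timer of rate $\theta/|\mathbf y|_\infty$ moves $\mathbf y$ to $\mathbf 0$.

By Carathéodory's theorem, $\boldsymbol\zeta(\mathbf y)$ is the mean of $\mathbf z(\mathbf u)$ under a distribution on at most $K$ schedules. The modulating state is the pair $(\mathbf y,\mathbf u)$. Add an idle timer that makes the total event rate the same in every state. After each event, update $\mathbf y$ and redraw $\mathbf u$ from the distribution for the new position.

Event times then form a Poisson process independent of the draws. Consequently $(\mathbf y,\mathbf X)$ is a Markov process in which potential completions occur at rates $\boldsymbol\zeta(\mathbf y)$. We restrict $\mathbf y$ to a closed communicating class.

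**Drift.** The drift of $\mathbf X$ is $-\epsilon\boldsymbol\delta-\theta B\mathbf x(\mathbf y)$. The drift of $\mathbf y$ is $-\theta\mathbf x(\mathbf y)$. At reset positions this is immediate, and at tracking positions it follows from $AB=I$. Therefore $\mathbf X-B\mathbf y$ has drift exactly $-\epsilon\boldsymbol\delta$ at every position. In particular, potential type-$j$ completions have stationary mean rate $\lambda_j+\epsilon\delta_j$.

**Resets are rare.** Let $\Phi(\mathbf y)=\sum_k\cosh(\alpha y_k)$, with $\alpha\le 1/A_{\max}$. At tracking positions, jump sizes and rates are bounded independently of $L$. By Taylor's theorem, the drift of the $k$th term is at most
$$-\alpha\theta|\sinh(\alpha y_k)|+C\alpha^2\cosh(\alpha y_k).$$
Fix $\alpha$ with $C\alpha\le\theta$. Since $|\sinh|\ge\cosh-1$, the drift of $\Phi$ at tracking positions is then at most $r\alpha\theta$.

At reset positions, the drift of $\Phi$ is at most $-\theta(\cosh(\alpha L)-1)/(L+A_{\max})$. The mean drift is zero, so reset positions have stationary probability at most $CLe^{-\alpha L}$.

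**Variance.** At tracking positions, a jump $\boldsymbol\xi=\pm\mathbf e_j$ changes $\mathbf X-B\mathbf y$ by $P\boldsymbol\xi$, and a timer changes it by $\pm B\mathbf e_k$. These contribute at most the first two terms of (6).

At reset positions, there are unit jumps at bounded rate, and one jump of size at most $CL$ at rate at most $\theta/L$. These contribute at most $CL\cdot CLe^{-\alpha L}$.

Now apply Lemma 5 with $h=(B\mathbf y)_i$, $d=\epsilon\delta_i$, and $M\le CL$. ∎

Once its tables are computed offline, this policy does $O(K)$ work per event. Its event rate is bounded independently of $L$ and $\epsilon$.

### 6.2 Comparison with MaxWeight

Give $\mathbb R^K$ the inner product $\langle\mathbf x,\mathbf x'\rangle=\sum_iw_ix_ix_i'$, with norm $\|\cdot\|$. Let $P^*$ be the orthogonal projection onto $\mathcal T^\perp$, and define
$$\Gamma=\sum_j\tilde\lambda_j\|P^*\mathbf e_j\|^2>0 .$$

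**Lemma 8.** *In every instance, $\liminf_{\epsilon\to0}\epsilon V^{\rm MW}\ge\Gamma$.*

The proof uses state space collapse and appears in Appendix A.

*Proof of Theorem 1.* Let $A^*$ be a real $r\times K$ matrix with kernel $\mathcal T^\perp$. The map $A\mapsto I-(A|_{\mathcal T})^{-1}A$ is continuous near $A^*$, where its value is $P^*$. It is also unchanged when $A$ is multiplied by a nonzero scalar. Approximating $A^*$ by a rational matrix and clearing denominators, we obtain an integer matrix $A$ for which
$$\sum_j\tilde\lambda_j\|P\mathbf e_j\|^2\le(1+\eta/2)\Gamma .$$

Apply Lemma 7 with this $A$ and $\boldsymbol\delta=\tilde{\boldsymbol\lambda}$. Since $c_i/\delta_i=w_i$,
$$\limsup_{\epsilon\to0}\epsilon V\le\sum_iw_i\sum_jP_{ij}^2\tilde\lambda_j+CL^2e^{-\alpha L}=\sum_j\tilde\lambda_j\|P\mathbf e_j\|^2+CL^2e^{-\alpha L}.$$
Choose $L$ so that the last term is at most $\eta\Gamma/2$. Neither $A$ nor $L$ depends on $\epsilon$, and Lemma 8 completes the proof. ∎

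### 6.3 Comparison with the Optimal Policy

Assume CRP. Relabel the types so that type $K$ minimizes $c_i/\nu_i$ among those with $\nu_i>0$.

*Proof of Theorem 2(a).* The bound on $V^{\rm OPT}$ is Lemma 4.

For the upper bound, let $A$ delete coordinate $K$. Then $P\mathbf x=(\boldsymbol\nu\cdot\mathbf x/\nu_K)\mathbf e_K$, and $B_{ik}=\mathbf 1\{i=k\}$ for $i<K$.

Set $\delta_i=\delta_0$ for $i<K$, and choose $\delta_K$ so that $\boldsymbol\nu\cdot\boldsymbol\delta=1$. For all $\delta_0$ below some constant $a_0$, the vector $\boldsymbol\delta$ is positive and bounded, and $1/\delta_K\le\nu_K(1+C\delta_0)$. Lemma 7 gives
$$\mathbb E[Q_i]\le\frac12+\frac{CL^2e^{-\alpha L}}{\epsilon\delta_0}+CL\quad(i<K),$$
$$c_K\mathbb E[Q_K]\le\frac{\kappa+C\delta_0+CL^2e^{-\alpha L}}{\epsilon}+CL .$$
Taking $\delta_0=a_0e^{-\alpha L/2}$ yields
$$V\le\frac{\kappa+Ce^{-\alpha L/4}}{\epsilon}+CL .$$
Let $L$ be the smaller of $\lceil(4/\alpha)\log(1/\epsilon)\rceil$ and the largest integer with $K(2L+3)^{K-1}\le N$. For $N\ge K5^{K-1}$, the latter is at least $1$ and at least $aN^{1/(K-1)}$. ∎

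For the converse, we show that a small chain must confuse two different bursts of arrivals.

*Proof of Theorem 2(b).* Consider an $N$-state policy of finite cost. Lemma 4 and nondegeneracy give
$$V=\frac{c_K}{\nu_K}\mathbb E[\boldsymbol\nu\cdot\mathbf Q]+\sum_{i<K}\Big(c_i-\frac{c_K\nu_i}{\nu_K}\Big)\mathbb E[Q_i]\ \ge\ \frac\kappa\epsilon-\kappa+a\sum_{i<K}\mathbb E[Q_i].\tag{7}$$

Apply Lemma 6 to each $i<K$, with $H=1+4\sum_{i<K}\mathbb E[Q_i]$. By (3), the states with $g_i\le H$ for all $i<K$ have total probability at least $1/2$. Condition on $m(0)$ being such a state $s$, and put $L=\lceil N^{1/(K-1)}\rceil$.

For $\mathbf k\in\{0,\dots,L\}^{K-1}$, let $E_{\mathbf k}$ be the following event: during $[0,L]$ there are exactly $k_i$ type-$i$ arrivals for each $i<K$, and no potential completions.

Potential completions can be generated by thinning a Poisson process of constant rate that is independent of the arrivals. Also $L^{k_i}/k_i!\ge1$ for $k_i\le L$. Hence
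$$\Pr\{E_{\mathbf k}\mid m(0)=s\}\ge e^{-CL}.$$
So for each $\mathbf k$ there is a state $s_{\mathbf k}$ such that $E_{\mathbf k}\cap\{m(L)=s_{\mathbf k}\}$ has conditional probability at least $e^{-CL}/N$.

Since $(L+1)^{K-1}>N$, two distinct vectors $\mathbf k,\mathbf k'$ share the same final state. Choose $i$ with $k_i\ne k_i'$. The residual $J_i(L)$ is constant on each of the two events, and the two constants differ by at least $1$. On one of the events, therefore, $\psi_H(J_i(L))\ge1/8$.

Average over $s$ and sum (4) over $i<K$. Since $\boldsymbol\nu>0$, equation (2) gives $d_i\le C\epsilon$, so
$$\frac{e^{-CL}}{16N}\le8HL\sum_{i<K}d_i\le CHL\epsilon .$$
As $N\le L^{K-1}$, this implies $H\ge e^{-CL}/\epsilon$ for a larger constant $C$. Substitute into (7). ∎

## 7 Choosing an nMSR or sMSR Policy

### 7.1 Timing the Working States

We keep the working states and switching routes of [1], but replace each exponential working period by an Erlang period.

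*Proof of Theorem 3(a).* By Carathéodory's theorem in $F$, write $\tilde{\boldsymbol\lambda}=\sum_kp_k\mathbf z(\mathbf u^k)$ as a convex combination of at most $K$ schedules, with all $p_k>0$.

The policy visits these schedules cyclically. It holds $\mathbf u^k$ through $\ell$ consecutive *working states*, each left by a timer of mean $p_kT/\ell$. It then releases the slots of $\mathbf u^k$ one at a time in a fixed order. Each release is one *switching state*, in which an nMSR policy waits for a potential completion of the required type and an sMSR policy waits for a setup.

There are at most $K\beta$ switching states. Their total mean duration $D>0$ does not depend on $T$ or $\ell$. Take
$$\ell=\lfloor(N-K\beta)/K\rfloor\ge aN,\qquad T+D=2D/\epsilon .$$

Fix a type $i$. Let $X$ count its arrivals minus its potential completions *in working states*. The modulating process is a cycle. Let $\tau_j$ be the mean holding time of its $j$th state, and let $v_j$ be the drift of $X$ there. The mean drift of $X$ is
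$$\lambda_i-\tilde\lambda_i\frac{T}{T+D}=-\frac{\epsilon\tilde\lambda_i}{2}=:-d .$$

Define $h(1)=0$ and $h(j+1)-h(j)=(v_j+d)\tau_j$. These increments sum to zero around the cycle, so $h$ is well defined. The process $X-h(m)$ has drift $-d$ in every state, and $|h|\le C/\epsilon$.

The processes $X$ and $m$ never jump together, and state $j$ has probability $\tau_j/(T+D)$. Hence
$$\sigma^2\le C+\frac{C\sum_j\tau_j^2}{T+D}\le C\Big(1+\frac T\ell+D\Big).$$
Lemma 5 gives $\mathbb E[Q_i]\le C/\epsilon+C/(\ell\epsilon^2)$. ∎

Even with $N$ of order $1/\epsilon$, this policy stores only $\log_2(1/\epsilon)+O(1)$ bits and does constant work per transition.

### 7.2 No MSR Policy Keeps Better Time

At fragmented rates, the policy stays in one cluster for a time of order $1/\epsilon$. During that time, the net input moves steadily in one direction. A function that takes only $N$ values cannot follow this motion accurately.

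*Proof of Theorem 3(b).* Consider an $N$-state policy of finite cost, in steady state. Let $\boldsymbol\nu$ be the normal from Definition 2, and put $n=|\mathcal S|$. Lemma 4 gives $V\ge a/\epsilon$, so it remains to prove $V\ge a/(N\epsilon^2)$.

**Step 1: Costly events.** Call a modulating state inefficient if its schedule is not efficient. By (2), $d_i\le C\epsilon$ for all $i$, and inefficient states have total probability at most $C\epsilon$.

A *costly event* is a potential completion, or the end of a setup, that occurs in an inefficient state. Costly events have mean rate at most $C\epsilon$.

Suppose that $\mathbf u\ne\mathbf u'$ are consecutively visited efficient schedules, with no costly event in between. We claim that $\mathbf u\to\mathbf u'$ is a free move. Without preemption, only the transition leaving $\mathbf u$ can have released a slot, so $\mathbf u'\ge\mathbf u-\mathbf e_i$ for some $i$. With setups, the situation cannot occur. Indeed, $\mathbf u$ is maximal, so some setup must end, and any state with a slot in setup is inefficient.

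It follows that the cluster changes at most $n-1$ times during any interval without costly events.

**Step 2: A typical window.** By fragmentation and the separating hyperplane theorem, there is a constant $a_1>0$ with the following property for all small $\epsilon$. Each cluster $\mathcal C$ has a vector $\mathbf f_{\mathcal C}$ such that
$$|\mathbf f_{\mathcal C}|_\infty\le1,\qquad \mathbf f_{\mathcal C}\cdot(\boldsymbol\lambda-\mathbf z(\mathbf u))\ge a_1\quad\text{for all }\mathbf u\in\mathcal C.\tag{8}$$
Let $b\ge a_1$ be a constant bounding $|\boldsymbol\lambda-\mathbf z(\mathbf u)|_1$ over $\mathcal S$. For a small constant $\theta>0$, set
$$\tau=\frac{\theta}{N\epsilon},\qquad H=20\sum_i\mathbb E[Q_i]+\frac1\epsilon .$$
Then $N\tau\le\theta H$, and $H\le CV$ by Lemma 4. Take the functions $g_i$ from Lemma 6.

Consider a window of $2nN$ steps, each of length $\tau$. Write $m_k=m(k\tau)$, and let $\Delta\mathbf X^k$ be the increment of $\mathbf X$ over $[k\tau,(k+1)\tau]$. Define
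$$J_i^k=\Delta X_i^k-g_i(m_{k+1})+g_i(m_k),\qquad \boldsymbol\Xi^k=\Delta\mathbf X^k-\int_{k\tau}^{(k+1)\tau}(\boldsymbol\lambda-\mathbf z(\mathbf u(t)))\,dt .$$
Each $\boldsymbol\Xi^k$ is a martingale increment with unit jumps at bounded rate, so $\mathbb E|\boldsymbol\Xi^k|_1\le C\sqrt\tau$.

Let $\mathcal E$ be the event that all of the following hold:

1. $g_i(m_0)\le H/2$ for every $i$.
2. The window contains no costly event.
3. The time spent in inefficient states is at most $a_1N\tau/(8b)$.
4. $\sum_k|\boldsymbol\Xi^k|_1\le a_1N\tau/4$.

By (3) and Markov's inequality, these fail with probabilities at most $1/10$, $C\theta$, $C\epsilon$, and $C/\sqrt\tau$, respectively. Here $C$ does not depend on $\theta$. Fix $\theta$ small enough that $C\theta\le1/10$ and that the inequalities in Step 3 hold.

If $\epsilon$ exceeds a small constant, or $\tau$ is below a large constant, then $1/(N\epsilon^2)\le C/\epsilon$ and we are done. We may therefore assume $\Pr\{\mathcal E\}\ge1/2$.

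**Step 3: The residuals are large.** We claim that on $\mathcal E$,
$$\sum_{k,i}|J_i^k|\,\mathbf 1\{g_i(m_k)\le H\}\ge a_1N\tau/2.\tag{9}$$

First suppose that $g_i(m_k)>H$ for some $i$ and $k$. Take the first such $k$ for this $i$. The terms $J_i^j$ with $j<k$ all appear in (9), and for small $\theta$,
$$\sum_{j<k}J_i^j=X_i(k\tau)-g_i(m_k)+g_i(m_0)\le\Big(2nb+\frac{a_1}{4}\Big)N\tau-\frac H2\le-\frac H4 .$$
For small $\theta$ we also have $H/4\ge a_1N\tau/2$, which proves (9) in this case.

Otherwise, every indicator in (9) equals one. Split the window into $n$ runs of $2N$ steps. By Step 1, some run uses efficient schedules from only one cluster $\mathcal C$.

The states $m_k$ in this run form a walk of $2N$ steps on at most $N$ vertices. Erase closed subwalks until no vertex repeats. At most $N-1$ steps remain, so the set $\mathcal K$ of erased steps has more than $N$ elements. Since $\mathcal K$ is a union of closed walks, the increments of each $g_i$ over $\mathcal K$ sum to zero. By (8) and conditions 3 and 4,
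$$\sum_{k\in\mathcal K}\mathbf f_{\mathcal C}\cdot\mathbf J^k=\sum_{k\in\mathcal K}\mathbf f_{\mathcal C}\cdot\Delta\mathbf X^k\ge a_1N\tau-2b\cdot\frac{a_1N\tau}{8b}-\frac{a_1N\tau}4=\frac{a_1N\tau}2 .$$
Since $|\mathbf f_{\mathcal C}|_\infty\le1$, this proves (9).

**Step 4: Conclusion.** The sum in (9) has $2nNK$ terms. Their average is at least $a_1\tau/(4nK)$, and this number is at most $H$. Jensen's inequality therefore gives, on $\mathcal E$,
$$\sum_{k,i}\psi_H(J_i^k)\,\mathbf 1\{g_i(m_k)\le H\}\ge\frac{a_1^2N\tau^2}{16nK}.$$
Take expectations, and apply (4) to each step using stationarity:
$$\frac{a_1^2N\tau^2}{32nK}\le2nN\cdot8H\tau\sum_id_i\le CNH\tau\epsilon .$$
Thus $H\ge a\tau/\epsilon=a\theta/(N\epsilon^2)$. Since $H\le CV$, the proof is complete. ∎

### 7.3 When Free Moves Suffice

*Proof of Theorem 3(c).* Write $\tilde{\boldsymbol\lambda}=\sum_{\mathbf u\in\mathcal C}\pi_{\mathbf u}\mathbf z(\mathbf u)$, where $\pi$ is a strictly positive probability vector. If $\mathcal C$ is a single schedule, as it always is with setups, use that schedule forever.

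Otherwise, strong connectivity provides a circulation $x$ that is positive on every free move inside $\mathcal C$. Make the move $\mathbf u\to\mathbf u'$ at rate $x(\mathbf u,\mathbf u')/\pi_{\mathbf u}$. Each move releases one slot. After scaling $x$ down, we can therefore trigger each move with a fraction of the potential completions of that slot's type. The result is an nMSR policy with stationary distribution $\pi$, and it does not depend on $\epsilon$.

In either case, let $G$ be the generator of the modulating process. Since $\tilde\lambda_i-z_i$ has stationary mean zero, the equation $Gh=\tilde\lambda_i-z_i$ has a solution. Then $X_i-h(m)$ has drift $-\epsilon\tilde\lambda_i$, while $M$ and $\sigma^2$ are bounded independently of $\epsilon$. Lemma 5 gives $\mathbb E[Q_i]\le C/\epsilon$. ∎

## 8 Conclusion

With free preemption, a load-independent number of states brings MSR policies within $1+\eta$ of cost-matched MaxWeight in heavy traffic. Under pooling, it brings them within $1+\eta$ of the optimal policy. Without free preemption, order $1/\epsilon$ states always restore the optimal order of delay, and at fragmented rates that many are necessary.

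Several questions remain. Without pooling, we do not identify the optimal heavy-traffic constant, and Theorem 1 compares only with MaxWeight whose weights match the costs. Theorem 3 determines orders of growth but not leading constants. Our constants depend on the instance, and the offline packing problem remains. Finally, our state lower bounds use the fact that the policy cannot see empty slots, so they do not apply to the BackFilling variants of [1].

## Appendix A: Proof of Lemma 8

We follow the drift method of [5, 6], using the weighted inner product of Section 6.2. Thus $V^{\rm MW}=\mathbb E\langle\tilde{\boldsymbol\lambda},\mathbf Q\rangle$, which we may assume is finite.

Let $\mathbf z$ be the rate vector of the schedule that MaxWeight chooses. Let $\mathbf z'\in\mathbf z(\mathcal S)$ be the vector of actual departure rates. Then $\mathbf z'\le\mathbf z$, and $z_i'<z_i$ only if $Q_i<\beta$.

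**State space collapse.** Define the cone
$$\mathcal N=\{\mathbf x:\langle\mathbf x,\boldsymbol\zeta-\tilde{\boldsymbol\lambda}\rangle\le0\text{ for all }\boldsymbol\zeta\in\mathcal Z\}.$$
It is contained in $\mathbb R_+^K\cap\mathcal T^\perp$. Write $\mathbf Q=\mathbf Q^\parallel+\mathbf Q^\perp$, where $\mathbf Q^\parallel$ is the nearest point of $\mathcal N$.

The two parts are orthogonal, and $\mathbf Q^\perp$ lies in the polar cone of $\mathcal N$, which is generated by $\mathcal Z-\tilde{\boldsymbol\lambda}$. Because $\mathcal Z$ is a polytope, there is a constant $a>0$ such that $\tilde{\boldsymbol\lambda}+a\mathbf Q^\perp/\|\mathbf Q^\perp\|\in\mathcal Z$ whenever $\mathbf Q^\perp\neq\mathbf 0$. The definitions of $\mathcal N$ and of MaxWeight give
$$\langle\mathbf Q^\perp,\mathbf z-\tilde{\boldsymbol\lambda}\rangle\ge\langle\mathbf Q,\mathbf z-\tilde{\boldsymbol\lambda}\rangle\ge a\|\mathbf Q^\perp\| .$$
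Since $\mathbf Q^\parallel\ge\mathbf 0$, we also have $\langle\mathbf Q^\perp,\mathbf z-\mathbf z'\rangle\le\langle\mathbf Q,\mathbf z-\mathbf z'\rangle\le C$.

The function $\|\mathbf Q^\perp\|^2$ has the Lipschitz gradient $2\mathbf Q^\perp$. For small $\epsilon$, its drift is therefore at most
$$2\langle\mathbf Q^\perp,\boldsymbol\lambda-\mathbf z'\rangle+C\le-a\|\mathbf Q^\perp\|+C .$$
The quantity $\|\mathbf Q^\perp\|$ has bounded jumps at a bounded rate. By Taylor's theorem, the drift of $\|\mathbf Q^\perp\|^3$ is then at most $-a'\|\mathbf Q^\perp\|^2+C$ for a constant $a'>0$. The Foster–Lyapunov moment bound gives $\mathbb E\|\mathbf Q^\perp\|^2\le C$.

**The drift identity.** Setting the mean drift of $\|P^*\mathbf Q\|^2$ to zero gives
$$(1-\epsilon)\Gamma=\epsilon\,\mathbb E\langle P^*\mathbf Q,\tilde{\boldsymbol\lambda}\rangle+\mathbb E\langle P^*\mathbf Q,\mathbf z'-\tilde{\boldsymbol\lambda}\rangle.\tag{10}$$
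Since $P^*\mathbf Q=\mathbf Q^\parallel+P^*\mathbf Q^\perp$, the first term is at most $\epsilon V^{\rm MW}+C\epsilon$.

The integrand of the second term vanishes when $\mathbf z'\in F$, because then $\mathbf z'-\tilde{\boldsymbol\lambda}\in\mathcal T$. Otherwise it is at most $C\|\mathbf Q^\perp\|$, because $\mathbf Q^\parallel\in\mathcal N$.

Choose a normal $\boldsymbol\nu$ for which $\boldsymbol\nu\cdot\boldsymbol\zeta=1$ holds exactly on $F$. From $\mathbb E[\boldsymbol\nu\cdot\mathbf z']=1-\epsilon$ and the finiteness of $\mathcal S$, we get $\Pr\{\mathbf z'\notin F\}\le C\epsilon$. By the Cauchy–Schwarz inequality, the second term of (10) is at most $C\sqrt\epsilon$. Hence
$$\epsilon V^{\rm MW}\ge\Gamma-C\sqrt\epsilon .\qquad∎$$
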